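# Generalizing the Kelly Strategy: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A note by Arjun Viswanathan [1], prompted by the coin flipping experiment of Haghani and Dewey [2], considers a player with extraneous wealth and concave utility who bets repeatedly on a biased coin. Its main result, derived from the KKT conditions, is that the optimal bet at each stage *depends on the past only through the number of heads*. This note proves that result from one inequality. Among the best allocations of final wealth, take the one with the least sum of squares. If a path were at least as likely as another but paid less, levelling their two payouts would lose no utility and would lower the sum of squares. This shows both that the order of the flips is irrelevant and that the player never needs to back tails. The proof uses no multipliers or derivatives, so linear and capped utilities need no special treatment. The analytic solution and the quadratic-time calculation of [1] are recovered afterwards, with a correction for utilities that have a linear piece.

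## 1 Setup

A coin is flipped $f\ge1$ times independently, and shows heads with probability $p\in(\frac12,1)$. The player starts with game wealth 1. Before each flip they stake a fraction $b\in[0,1]$ of their game wealth on heads, at even odds. (The endpoints are included, as in the all-in bets of [1].) A *strategy* specifies $b$ for every history of earlier flips.

The player has extraneous wealth $w$ and utility function $F$. Write $u(z)=F(w+z)$. The aim is to maximize $E[u(X)]$, where $X$ is the final game wealth. We assume only that $u$ is continuous and concave on $[0,\infty)$. The limiting value $u(0)=-\infty$ is allowed, to cover log utility with $w=0$.

**Theorem.** *There is an optimal strategy whose wealth and bet after $m$ flips depend only on $m$ and the number of heads so far. If $F$ is strictly concave, it is the only optimal strategy, apart from the irrelevant choice of $b$ at zero wealth.*

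For a given $m$, the number of heads and the probability of the history determine each other. So we may equally say that the bet at each stage depends only on the probability of having arrived there.

## 2 Notation

A *path* is a sequence of $f$ flips. There are $N=2^f$ paths, and $p_s$ is the probability of path $s$.

A flip turns wealth $g$ into $g(1+b)$ or $g(1-b)$, and these add up to $2g$. So the total wealth over all histories doubles at each flip. The final wealths $x_s$ of any strategy therefore form a point of the simplex $\Delta$, with expected utility $U(x)$, where

$$\Delta=\Big\{x:\ x_s\ge0,\ \sum_s x_s=N\Big\},\qquad U(x)=\sum_s p_s\,u(x_s).$$

Call $x\in\Delta$ *ordered* if

$$p_s\ge p_t\ \Longrightarrow\ x_s\ge x_t. \tag{1}$$

For equally likely paths, (1) applies in both directions. So an ordered $x$ takes a common value $g_{f,j}$ on the paths with $j$ heads, and this value is nondecreasing in $j$. Work backwards, as in [1] and in binomial option pricing [3]. For $0\le j\le m<f$ put

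$$g_{m,j}=\frac{g_{m+1,j+1}+g_{m+1,j}}{2},\qquad b_{m,j}=\frac{g_{m+1,j+1}-g_{m+1,j}}{g_{m+1,j+1}+g_{m+1,j}}, \tag{2}$$

reading $0/0$ as $0$.

Each row of $g$ is again nonnegative and nondecreasing, so $0\le b_{m,j}\le1$. The bet $b_{m,j}$ turns $g_{m,j}$ into $g_{m+1,j+1}$ on heads and $g_{m+1,j}$ on tails. The starting wealth $g_{0,0}$ is the plain average of the $x_s$, which is 1. Thus (2) is a strategy of the required form, and it ends at $x$.

Since every strategy ends in $\Delta$, *it is enough to find an ordered maximizer of $U$ on $\Delta$.*

## 3 Proof for nondecreasing utility

Suppose $u$ is nondecreasing. As $\Delta$ is compact and $U$ is continuous, the maximizers of $U$ form a nonempty compact set. **Let $x$ be a maximizer with the least value of $\sum_s x_s^2$.** Every $u(x_s)$ is finite, since $U(x)\ge U(1,\dots,1)=u(1)$.

If $x$ is not ordered, there are paths with $p_s\ge p_t$ and $x_s<x_t$. Replace both payouts by their mean $\mu$. As $u$ is concave and nondecreasing,

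$$u(\mu)-u(x_s)\ \ge\ u(x_t)-u(\mu)\ \ge\ 0. \tag{3}$$

The gain on $s$ is at least as large as the loss on $t$, and at least as likely. So the new point of $\Delta$ is also a maximizer. But its sum of squares is smaller by $(x_t-x_s)^2/2$, a contradiction. Hence $x$ is ordered, and (2) is an optimal strategy.

If $F$ is strictly concave, $U$ has only one maximizer, so every optimal strategy ends at $x$. Each earlier wealth is the mean of its two successors. So $x$ determines all wealths, and all bets made at positive wealth. ∎

## 4 Examples

These examples explain the two choices made in the proof. Take $f=2$ and $p=0.6$. List the paths as HH, HT, TH, TT, with probabilities $0.36,\ 0.24,\ 0.24,\ 0.16$.

**Why level paths of unequal probability too?** The usual short argument for path independence averages the payouts over paths with the same endpoint and applies Jensen's inequality [4]. In this game that step can break the rules. Suppose the player skips the first flip, then bets everything after a head and nothing after a tail. The final wealths are $(2,0,1,1)$. Averaging gives $(2,\frac12,\frac12,1)$, which requires the forbidden bet $-\frac13$ after a tail.

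**Why the sum of squares?** Let $u(z)=z$ for $z\le\frac43$, and $u(z)=\frac43\big(1+\log\frac{3z}{4}\big)$ beyond that. This is increasing, concave and differentiable. The function $p_su(z)-0.24z$ is greatest at $2$ for HH, on $[0,\frac43]$ for HT and TH, and at $0$ for TT. Summing over paths shows that the maximizers of $U$ on $\Delta$ are

$$(2,\ a,\ 2-a,\ 0),\qquad \tfrac23\le a\le\tfrac43 .$$

All of them can be reached with permitted bets, but only $a=1$ pays HT and TH equally. So without strict concavity the theorem cannot hold for every optimal strategy. The sum of squares selects $a=1$: bet $\frac12$, then $\frac13$ after a head and everything after a tail.

## 5 More general utility functions

The hypotheses of [1] do not say that $F$ is nondecreasing, so we remove that assumption. Let $c$ be the largest point at which $u$ attains its maximum on $[0,N]$. Then $u$ is nondecreasing on $[0,c]$ and decreasing on $[c,N]$.

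Suppose $c\le1$. Bets on heads have nonnegative expected gain, so every strategy has $1\le E[X]\le N$. Hence $E[u(X)]\le u(E[X])\le u(1)$, and never betting is optimal. For strictly concave $F$, equality forces $X$ to be constant, so no other strategy is optimal.

Now suppose $c>1$, and choose $x$ as in Section 3. If some $x_t>c$, then some $x_s<1<c$, because the payouts average to 1. Moving a small amount from $t$ to $s$ brings both payouts closer to $c$. This does not lower $U$ and does lower the sum of squares, which is impossible. So all the payouts lie in $[0,c]$, where $u$ is nondecreasing, and Section 3 applies unchanged. The theorem is now proved in full. ∎

## 6 Analytic solution & efficient calculation

The proof needed no formula for $x$, but the formula of [1] follows by a standard marginal argument (Gibbs's lemma). We leave aside the never-bet case and assume $c>1$.

Write $u'_+$ and $u'_-$ for the right and left derivatives. If $x_t>0$, then $p_su'_+(x_s)\le p_tu'_-(x_t)$ for every $s$. For $s=t$ this is concavity. For $s\ne t$ it holds because a small transfer from $t$ to $s$ cannot raise $U$. So the number $\nu^*=\max_s p_su'_+(x_s)$ is finite, and for every $t$

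$$p_tu'_+(x_t)\le\nu^*,\qquad\text{and}\qquad \nu^*\le p_tu'_-(x_t)\ \text{ if } x_t>0.$$

Let $I_s(\nu)$ be the closed interval of maximizers of the concave function $p_su(z)-\nu z$ on $[0,N]$. These inequalities give

$$x_s\in I_s(\nu^*)\quad\text{for every } s. \tag{4}$$

Let $y_s(\nu)$ be the right endpoint of $I_s(\nu)$. For differentiable $F$, define $H(r)$ as in [1] to be the largest $z\le w+N$ with $F'(z)\ge r$, or $-\infty$ if there is none. Then

$$y_s(\nu)=\max\big(0,\ H(\nu/p_s)-w\big). \tag{5}$$

The recipe of [1] is to take $x=y(\nu)$, where $\nu$ solves

$$\sum_s y_s(\nu)=N. \tag{6}$$

**When (6) has a root, the recipe is right.** In that case $y(\nu)$ lies in $\Delta$, where $U(z)-\nu N=\sum_s\big(p_su(z_s)-\nu z_s\big)$. The point $y(\nu)$ maximizes every term of this sum. Since $U(x)\ge U(y(\nu))$, so does $x$. Hence $x_s\le y_s(\nu)$ for all $s$, and equal totals force $x=y(\nu)$. For strictly concave $F$ a root always exists: each $I_s(\nu^*)$ is a single point, so $\nu^*$ is a root by (4).

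**In general (6) need not have a root.** In the second example of Section 4, its left side is at least $\frac{14}3$ for $\nu\le0.24$ and below 2 for $\nu>0.24$, so it skips $N=4$. The following rule covers all cases:

*$x_s$ is the point of $I_s(\nu^*)$ nearest to a common level $\ell$, chosen so that these points add up to $N$.*

To check this, call the nearest points $z_s$. Their sum is continuous in $\ell$. By (4) it is at most $N$ at $\ell=0$ and at least $N$ at $\ell=N$, so a suitable $\ell$ exists. The point $z$ then maximizes $U$, term by term as above. If $z\ne x$, then $\sum_s(z_s-\ell)^2<\sum_s(x_s-\ell)^2$. As the totals agree, this says $\sum_s z_s^2<\sum_s x_s^2$, contrary to the choice of $x$.

**Calculation.** If $\nu<\nu'$, no point of $I_s(\nu')$ exceeds any point of $I_s(\nu)$, as one sees by adding the two maximizing inequalities. By (4), the left side of (6) is thus at least $N$ for $\nu<\nu^*$ and at most $N$ for $\nu>\nu^*$. Binary search therefore either meets a root or converges to $\nu^*$. A second search finds $\ell$ if it is needed.

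The $\binom fj$ paths with $j$ heads contribute equally, so each search step involves only $f+1$ terms. Given the final wealths, (2) produces all $f(f+1)/2$ bets in $O(f^2)$ operations.

## 7 Conclusion

The theorem rests on the recurrence (2) and the two-point inequality (3). Path independence of optimal investment is older than [1]: see Cox and Leland [5], who use stochastic control, and Dybvig [6]. Two short routes to it are standard.

* **Multipliers** ([1], and the martingale method of [7]). One inverts the marginal utility, shows that some multiplier meets the budget, verifies optimality, and reads the theorem off the formula. This is quick for smooth, strictly concave utility. At full generality the budget equation can fail, and work like that of Section 6 becomes part of the proof. Here the theorem needs none of it.
* **Averaging and sorting.** Jensen's inequality equalizes equally likely paths [4], but does not make the bets nonnegative. That takes a second argument, ordering payouts against state prices as in Peleg and Yaari [8] and Dybvig [6]. This is the closest earlier approach. Here one step on one pair of paths gives both conclusions.

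The tools are not new. Levelling two payouts is the Pigou–Dalton transfer [9]. Landsberger and Meilijson [10] use transfers between states to obtain monotone rules for risk sharing. Carlier, Dana and Galichon [11] obtain such rules by minimizing a strictly convex function over the improving allocations, which is the role of the sum of squares above. What this note adds is the observation that the single condition (1) yields the whole theorem, and that one transfer proves it.
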